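\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Trial}{\mathrm{Trial}}

\title{The Price of Uniform Optimality in Parameter-free\\ Function-constrained Convex Optimization}
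\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that adapting to the smoothness level can have a polynomial cost in convex optimization with function constraints. Given the optimal value, the accelerated Polyak minorant method of Deng, Lan and Lin has error $O(MR^{1+\rho}K^{-(1+3\rho)/2})$ after $K$ oracle calls, for all H\"older exponents $\rho\in[0,1]$ at once. Here $M$ is the H\"older constant and $R$ is the initial distance to a solution. We consider methods that are given neither the optimal value nor bounds on $M$, $R$ or the Lagrange multiplier $\lambda^*$. We ask by what factor $\psi_\rho(\kappa)$, where $\kappa=1+\norm{\lambda^*}_1$, this dimension-free bound must grow, allowing a polylogarithmic burn-in.
For a finite set of exponents with minimum $\rho_0$, we determine exactly which nondecreasing factors one method can attain. They are attainable if and only if $\rho_0>0$, the factor $\psi_{\rho_0}$ passes an explicit integral test, and $\psi_\rho(\kappa)=\Omega(\kappa^{1+1/\rho_0})$ for every other $\rho$ in the set. Thus the least smooth class dictates the multiplier dependence on all the others. On smooth problems, the best factor rises from $\kappa^{2+o(1)}$ to $\Theta(\kappa^3)$ if the method must also serve $\rho=1/2$, and no finite factor is possible if it must also serve $\rho=0$. The lower bounds hold in high dimension for randomized methods, with a linear objective and one constraint. The matching method is deterministic and uses the same type of projection subproblem as the Polyak minorant method.
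\end{abstract}

\section{Introduction}

We study the limits of parameter-free first-order methods for the convex program
\begin{equation}\label{pb}
f^*=\min_{x\in\X}\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in[m].
\end{equation}
The set $\X\subseteq\R^d$ is closed and convex. The functions are convex and H\"older smooth, with an exponent $\rho\in[0,1]$ that we call the smoothness level. The error of a point is the larger of its objective gap and its constraint violation.

Without function constraints, not knowing the level is essentially harmless. Lan~\cite{Lan15} showed that one accelerated bundle-level method is optimal at every level, a property called \emph{uniform optimality}. Nesterov~\cite{Nes15} obtained it by line search, and Li and Lan~\cite{LiLan} without line search. Jiang, Tang and Zhang~\cite{JTZ} recently gave an anytime method that also adapts to growth conditions. Its bounds for general convex objectives involve only the initial distance to a solution.

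With function constraints, the known methods rely on additional information. The ACGD method of Zhang and Lan~\cite{ZL} has an accelerated rate on smooth problems, but its stepsize depends on the optimal multiplier, and its adaptive variants assume a bounded domain. The adaptive methods of Lin et al.~\cite{LSMN} and of Lin and Zhang~\cite{LZ} assume an error bound. Deng, Lan and Lin~\cite{DLL} brought uniform optimality to problem~\eqref{pb} in two ways. When $f^*$ is known, their accelerated Polyak minorant method (APMM), which builds on~\cite{Polyak,DB}, has error
\begin{equation}\label{eq:apmm}
O\big(MR^{1+\rho}K^{-(1+3\rho)/2}\big)
\end{equation}
after $K$ oracle calls~\cite[Theorem~2.1]{DLL}. Here $M$ is the H\"older constant and $R$ is the distance from the starting point to a solution. When $f^*$ is unknown, they use level-set root finding in the style of~\cite{ABDFR,LNS}. The order in $K$ is preserved at every level. However, the complexity acquires a factor of up to $\kappa\log(2\kappa)$, where $\kappa=1+\norm{\lambda^*}_1$ and $\lambda^*$ is a Lagrange multiplier, and the diameter $D_\X$ takes the place of $R$~\cite[Theorem~4.2]{DLL}.

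Since $D_\X$ can be far larger than $R$, or infinite, one would like to combine the two results. Can one method, without $f^*$, achieve~\eqref{eq:apmm} at all levels, up to a factor depending on $\kappa$? We show that it cannot, and we determine what can be achieved instead.

The lower bounds we know of do not address this question. Those of~\cite{NY,GN} and~\cite[Section~3]{ZL} concern one class with known parameters. Closest in spirit is the price of adaptivity of Carmon and Hinder~\cite{CH}; see also~\cite{AK,KJ}. They prove that joint uncertainty about the distance and the gradient bound has a polynomial cost in stochastic optimization. In statistics, a cost of adapting to a H\"older exponent goes back to Lepskii~\cite{Lep}. Both phenomena are caused by noise, whereas our oracle is exact.

\subsection{Contributions}

We say that a method attains a factor $\psi$ at level $\rho$ if, in every dimension, its error is at most $\psi(\kappa)$ times~\eqref{eq:apmm} once $K$ exceeds a polylogarithmic burn-in (Definition~\ref{def:attain}). The method is not given $f^*$, $M$, $R$ or $\kappa$.

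First, we prove that different smoothness levels conflict. Suppose that a possibly randomized method has the rate~\eqref{eq:apmm} at a level $\rho_0>0$, even if only on problems with multiplier zero. Then its factor at every level $\rho\ge\rho_0$ is $\Omega(\kappa^{1+1/\rho_0})$. If instead $\rho_0=0$, its worst-case error tends to infinity with $K$ on smooth problems with $M=R=1$ and $\kappa$ a sufficiently large constant.

Second, we give a deterministic level-set method that matches this bound. It lowers an upper estimate of $f^*$ by runs of APMM, and produces error certificates that need no bound on the domain. It then selects a certificate using the linearization errors it has observed.

Third, we obtain a complete characterization for any finite set $\mathcal S$ of levels with minimum $\rho_0$. One method can attain nondecreasing factors $(\psi_\rho)_{\rho\in\mathcal S}$ if and only if $\rho_0>0$,
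\begin{equation}\label{eq:char}
\int_1^\infty\frac{\kappa^{1/\rho_0-1}}{\psi_{\rho_0}(\kappa)^{1/(1+\rho_0)}}\,d\kappa<\infty,
\qquad\text{and}\qquad
\inf_{\kappa\ge1}\frac{\psi_\rho(\kappa)}{\kappa^{1+1/\rho_0}}>0\quad\text{for all }\rho\in\mathcal S\setminus\{\rho_0\}.
\end{equation}
A method designed for one level $\rho>0$ can attain $\kappa^{1+1/\rho+o(1)}$. Hence no method has the best multiplier exponent at two different levels. For a whole interval $[\rho_0,1]$ with $\rho_0>0$, we match the exponent $1+1/\rho_0$ up to an arbitrarily small loss. Table~\ref{tab} shows the consequences for smooth problems.

\begin{table}[t]
\centering\small
\caption{Oracle calls needed for error $\varepsilon$ on smooth problems ($\rho=1$), in units of $\sqrt{M/\varepsilon}$ and without additive polylogarithmic terms. The third column lists the levels that the same method serves. Here $0<\rho_0<1$, and constants may depend on $\rho_0$.}\label{tab}
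\medskip
\begin{tabular}{llll}
\toprule
Source & Requires & Levels & Complexity at $\rho=1$\\
\midrule
APMM~\cite{DLL} & $f^*$ & $[0,1]$ & $O(R)$\\
Secant level-set method~\cite{DLL} & bounded $\X$ & $[0,1]$ & $O(\min\{\kappa\log2\kappa,\log\frac1\varepsilon\}D_\X)$\\
ACGD~\cite{ZL} & $M$, $\kappa$ & $\{1\}$ & $O(\sqrt\kappa\,R)$\\
\midrule
This paper & -- & $\{1\}$ & $\kappa^{1+o(1)}R$\\
This paper & -- & $\{\rho_0,1\}$ & $\Theta(\kappa^{(1+\rho_0)/(2\rho_0)}R)$\\
This paper & -- & $\{0,1\}$ & no bound in terms of $R,\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

We use the notation of~\cite{DLL} where possible. The norm $\norm{\cdot}$ is Euclidean, and $\ell_h(x,z)=h(z)+\inner{h'(z)}{x-z}$ is the linearization of $h$ at $z$. Put
\[
v(x,\eta)=\max\{f(x)-\eta,\ \max_i g_i(x)\},\qquad
v_\ell(x,z,\eta)=\max\{\ell_f(x,z)-\eta,\ \max_i\ell_{g_i}(x,z)\}.
\]
The function $v$ is jointly convex, and $v_\ell(x,z,\eta)\le v(x,\eta)$. The error of $x\in\X$ is $v(x,f^*)\ge0$.

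For $M,R>0$ and $\kappa\ge1$, the class $\Pc_\rho(M,R,\kappa)$ consists of the problems~\eqref{pb}, with any $d$ and $m$ and a starting point $x^0\in\X$, that satisfy three conditions.
\begin{enumerate}
\item Each $h\in\{f,g_1,\dots,g_m\}$ is convex on $\R^d$, and $h(x)-\ell_h(x,z)\le M\norm{x-z}^{1+\rho}$ for $x,z\in\X$.
\item Some optimal solution $x^*$ has $\norm{x^*-x^0}\le R$.
\item Some $\lambda^*\in\R^m_+$ with $1+\norm{\lambda^*}_1\le\kappa$ satisfies $f+\sum_i\lambda_i^*g_i\ge f^*$ on $\X$.
\end{enumerate}
Our $M$ absorbs the factor $1/(1+\rho)$ used in~\cite{DLL}. The third condition gives
\begin{equation}\label{eq:mult}
f^*-\eta\le\kappa\,[v(x,\eta)]_+\qquad\text{for all }x\in\X,\ \eta\in\R.
\end{equation}

A \emph{method} receives $\X$, $x^0$ and a budget $K$. It queries at most $K$ points of $\X$, obtaining the values and subgradients of all functions there, and then outputs a point $\hat x\in\X$. It may be randomized, and its computation is unrestricted. Anytime methods are a special case. We write
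\[
\Err^\rho_K(M,R,\kappa)=\sup_{\Pc_\rho(M,R,\kappa)}\mathbb E\,v(\hat x,f^*),\qquad
s_\rho=\frac{1+3\rho}{2},\qquad
B^\rho_K(M,R)=\frac{MR^{1+\rho}}{K^{s_\rho}},
\]
and $\Lc=1+|\log_2M|+|\log_2R|+\log_2\kappa$.

\begin{definition}\label{def:attain}
Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. A method \emph{attains $\psi$ at level $\rho$} if there is a constant $C\ge1$ such that
\begin{equation}\label{eq:attain}
\Err^\rho_K(M,R,\kappa)\le C\,\psi(\kappa)\,B^\rho_K(M,R)\qquad\text{for all }M,R>0,\ \kappa\ge1,\ K\ge C\Lc^C.
\end{equation}
It is \emph{optimal at level $\rho$ for zero multipliers} if this holds for $\kappa=1$, with $\psi(1)=1$.
\end{definition}

The condition $K\ge C\Lc^C$ allows for the additive logarithmic terms that a method spends in finding the scale of a problem.

\subsection{Paper Structure}

Section~\ref{sec:lower} presents the hard instances and the lower bounds. Section~\ref{sec:upper} develops the matching method. Section~\ref{sec:char} combines them into the characterization. The longer proofs are in the appendices.

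\section{Lower Bounds across Smoothness Levels}\label{sec:lower}

The difficulty lies in deciding which point to report. Suppose the objective decreases slowly along a long corridor, and the points found far down the corridor violate the constraint by an amount that $K$ queries cannot remove. If the corridor is feasible, the method must report a distant point. If it closes near $x^0$, then $R$ is small and the violation at a distant point is unacceptable. The lower the level that a method serves, the farther it is obliged to go.

\subsection{The hard instances}

We use $J+1$ chains of affine functions at different scales. Each is a Nemirovski--Yudin chain~\cite{NY}, smoothed in the spirit of~\cite{GN} and hidden by random directions as in~\cite{WS}. Chain $j\in\{0,\dots,J\}$ has a radius $r_j>0$, a slope $\beta_j>0$, a weight $w_j>0$ and an integer length $N_j\ge1$. Set
\begin{equation}\label{eq:par}
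e_j=\frac{\beta_jr_j}{N_j},\qquad a_j=\frac{\beta_j\sqrt{N_j}}{w_j},\qquad \delta_j=\frac{e_j}{a_j}=\frac{w_jr_j}{N_j^{3/2}}.
\end{equation}
Write $x=(t,z)$ with $t\in\R$. Given orthonormal vectors $u_{jk}$, $1\le k\le N_j$, define
\begin{equation}\label{eq:g}
h_{jk}(x)=\beta_j(t-r_j)-ke_j-a_j\inner{u_{jk}}{z},\qquad
g(x)=\max_{\theta}\sum_{j,k}\Big(\theta_{jk}h_{jk}(x)-\frac{e_j}{4}\theta_{jk}^2\Big),
\end{equation}
where $\theta$ ranges over the probability vectors indexed by all pairs $(j,k)$.

For $G>0$, problem $P_0$ is to minimize $-Gt$ subject to $g(x)\le0$ over
\[
\X=[0,8r_0]\times\{z:\norm z\le12r_0\},\qquad x^0=0 .
\]
For $j\ge1$, problem $P_j$ is obtained from $P_0$ by replacing the single vector $u_{jN_j}$ by zero. This closes the corridor near $t=2r_j$.

\begin{proposition}\label{prop:hard}
Let $K,J\ge1$ and $G>0$, and suppose that
\begin{enumerate}
\item[(H1)] $\sum_{j=0}^Jw_j^2\le2$, $N_0>K$, and $\sum_{j=1}^JN_j\ge16K$;
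\item[(H2)] $r_j\le r_0$ and $N_j\beta_i\ge\beta_j$ for all $j\ge1$ and $i\ge0$;
\item[(H3)] either $J=1$, or $r_j\ge8r_{j+1}$ and $\beta_j\ge2\beta_{j+1}$ for all $0\le j<J$.
\end{enumerate}
For $\nu\in[0,1]$ let $M_\nu=9\max_j\beta_jN_j^{s_\nu}w_j^{-(1+\nu)}r_j^{-\nu}$. Then, for every method and all $\nu,\rho\in[0,1]$,
\[
\Err^\nu_K(M_\nu,14r_0,1)\ge Gr_0
\qquad\text{or}\qquad
\max_{1\le j\le J}\Err^\rho_K\big(M_\rho,5r_j,1+G/\beta_j\big)\ge\frac{\beta_0r_0}{4}.
\]
\end{proposition}

\subsection{The conflict between two levels}

The function $g$ is H\"older smooth at every level. We can therefore judge $P_0$ at one level and $P_1$ at another. This gives an inequality that holds for every budget.

\begin{theorem}\label{thm:two}
Let $0\le\nu\le\rho\le1$, $K\ge1$, $M,R>0$, $\kappa>1$ and $T\ge1$. Put $M'=M(R/K^{3/2})^{\rho-\nu}$ and $c_0=10^{-7}$. Every method satisfies
\[
\frac{\Err^\nu_K(M',TR,1)}{B^\nu_K(M',TR)}\ge c_0\,\frac{\kappa-1}{T^{\nu}}
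\qquad\text{or}\qquad
\frac{\Err^\rho_K(M,R,\kappa)}{B^\rho_K(M,R)}\ge c_0\,T^{1+\nu}.
\]
\end{theorem}

\begin{corollary}\label{cor:two}
Suppose that a method is optimal at level $\nu$ for zero multipliers. There are constants $c>0$ and $\kappa_0$ such that the following hold for all $\rho\in[\nu,1]$, $M,R>0$ and $\kappa\ge\kappa_0$.
\begin{enumerate}
\item If $\nu>0$, then $\Err^\rho_K(M,R,\kappa)\ge c\,\kappa^{1+1/\nu}B^\rho_K(M,R)$ for all sufficiently large $K$.
\item If $\nu=0$, then $\Err^\rho_K(M,R,\kappa)\to\infty$ as $K\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
Excluding the nonsmooth endpoint does not restore a polynomial bound. If a method is optimal for zero multipliers at every level in $(0,1]$, then any factor that it attains on smooth problems grows faster than every power of $\kappa$.
\end{remark}

\subsection{The threshold at the lowest level}

When $\nu=\rho$, many chains can be hard at the same time, and the exponent $1+1/\rho$ is no longer sufficient.

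\begin{theorem}\label{thm:int}
If a method attains $\psi$ at a level $\rho\in(0,1]$, then
$\int_1^\infty\kappa^{1/\rho-1}\psi(\kappa)^{-1/(1+\rho)}\,d\kappa<\infty$.
\end{theorem}

\section{A Level-set Method without a Distance Bound}\label{sec:upper}

In this section we construct a method that serves all levels in $[\rho_0,1]$, for a chosen $\rho_0\in(0,1]$. Its basic step is that of APMM, with a relaxed cut.

\subsection{Relaxed APMM runs}

Given $p^0\in\X$, a target value $\eta$ and a relaxation $\varepsilon\ge0$, the procedure $\Run(p^0,\eta,\varepsilon)$ sets $y^0=p^0$ and performs the following \emph{steps}, with $\alpha_k=2/(k+1)$:
\begin{equation}\label{eq:run}
\begin{aligned}
z^k&=(1-\alpha_k)y^{k-1}+\alpha_kp^{k-1},\\
p^k&=\operatorname*{arg\,min}\big\{\norm{x-p^{k-1}}^2:\ x\in\X,\ v_\ell(x,z^k,\eta)\le\varepsilon\big\},\\
y^k&=(1-\alpha_k)y^{k-1}+\alpha_kp^k.
\end{aligned}
\end{equation}
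Each step queries $z^k$ and $y^k$. The \emph{movement} of the run is $S_k=(\sum_{l=1}^k\norm{p^l-p^{l-1}}^2)^{1/2}$. If the subproblem is infeasible, we set $S_k=\infty$ and the run ends. The next lemma restates the analysis of~\cite[Theorem~2.1]{DLL} in terms of movement.

\begin{lemma}\label{lem:run}
Every run has the following properties.
\begin{enumerate}
\item If $u\in\X$ and $v(u,\eta)\le\varepsilon$, then all subproblems are feasible, $\norm{p^k-u}^2+S_k^2\le\norm{p^0-u}^2$, and $\norm{y^k-u}\le\norm{p^0-u}$.
\item Let $\nu\in[0,1]$ and $H\ge0$. If $S_k<\infty$ and $v(y^l,\eta)-v_\ell(y^l,z^l,\eta)\le H\norm{y^l-z^l}^{1+\nu}$ for $1\le l\le k$, then $v(y^k,\eta)\le\varepsilon+4HS_k^{1+\nu}k^{-s_\nu}$.
\end{enumerate}
\end{lemma}

\subsection{Certificates from a descending level}

A \emph{certificate} is a triple $(y,\sigma,r)$ such that $v(y,f^*)\le\sigma(R+3r)$. Algorithm~\ref{alg:trial} tries to produce one for given $\sigma$ and $r$, without knowing $R$. It uses a nondecreasing unbounded function $\chi:[1,\infty)\to[1,\infty)$, and is designed to succeed once $r$ is a constant multiple of $\chi(\kappa)R$. Define
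\begin{equation}\label{eq:Lam}
\Lambda_i=\sup\big(\{1\}\cup\{\kappa\ge1:\chi(\kappa)\le2^i\}\big),\qquad i\ge0.
\end{equation}
At radius $2^{-i}r$, the algorithm works to the accuracy needed for multipliers up to $\Lambda_i$. It also uses an integer $n$ that limits the range of scales, and the crude estimate
\begin{equation}\label{eq:eta0}
\eta^\circ=\min\big\{\ell_f(x,x^0)+\norm{x-x^0}^2:\ x\in\X,\ \ell_{g_i}(x,x^0)\le0,\ i\in[m]\big\}.
\end{equation}

\begin{algorithm}[t]
\small
\caption{$\Trial(\sigma,r)$, for given $\chi$, $n$ and $\eta^\circ$}\label{alg:trial}
Set $\eta=\eta^\circ+2^{7n}$ and $R_i=2^{-i}r$ for $0\le i\le n$\;
Let $l_0\ge0$ be the least integer with $(4/3)^{l_0}\sigma\ge2^{8n}$\;
\For{$\tau=(4/3)^{l_0}\sigma,\ (4/3)^{l_0-1}\sigma,\ \dots,\ \sigma$}{
Set $\varepsilon_i=\tau R_i/(4\Lambda_i)$ for $0\le i\le n$\;
Execute $\Run(x^0,\eta,0)$. After each step $k$, \textbf{fail} if $S_k>r$. Otherwise let $j$ be the largest index in $\{0,\dots,n\}$ with $R_j\ge S_k$, and stop the run if $v(y^k,\eta)\le\varepsilon_j$\label{ln:anchor}\;
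Set $\bar y=y^k$, and \textbf{fail} if $\norm{\bar y-x^0}>2r$\label{ln:far}\;
Set $p=\bar y$ and $\zeta=0$\;
\For{$i=j,j-1,\dots,0$}{
Execute $\Run(p,\eta-\tau R_i,\varepsilon_j)$. After each step $k$, stop with $i$ \emph{blocked} if $\zeta+S_k^2/R_i^2>1$. Otherwise stop with $i$ \emph{passed} if $v(y^k,\eta-\tau R_i)\le2\varepsilon_i$\label{ln:sweep}\;
\lIf{$i$ is blocked}{leave the inner loop}
Set $\zeta\leftarrow\zeta+S_k^2/R_i^2$ and $p\leftarrow\mathrm{Proj}_\X(2p^k-\bar y)$\;
}
\lIf{no index was blocked}{\textbf{fail}}
\lIf{the blocked index $i$ satisfies $i<j$}{$\eta\leftarrow\eta-\tau R_i/4$}
}
\KwOut{$(\bar y,\sigma,r)$}
\end{algorithm}

We call one iteration of the outer loop a \emph{phase}. A phase first computes an anchor $\bar y$ for the current value $\eta$. It then tries targets below $\eta$, doubling the decrement each time. All these runs share one unit of normalized movement, which keeps their total cost small.

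Approaching $f^*$ from above follows~\cite{LNS}. The test for a blocked index plays the role of the descent-slowness certificate of~\cite{JTZ}; see also~\cite{LZ}. The paper~\cite{JTZ} also reuses progress between targets and keeps its centers from moving away from the solution set.

\begin{proposition}\label{prop:trial}
Consider a problem in $\Pc_\rho(M,R,\kappa)$.
\begin{enumerate}
\item Every output of Algorithm~\ref{alg:trial} is a certificate.
\item Suppose that
\begin{equation}\label{eq:size}
2^{-n}\le M,R\le2^n,\qquad\kappa\le2^n,\qquad16\chi(\kappa)\le2^n,
\end{equation}
and let $i^*=\lceil\log_2\chi(\kappa)\rceil+3$. If $r\ge2^{i^*}R$, then Algorithm~\ref{alg:trial} does not fail, for any $\sigma>0$.
\end{enumerate}
\end{proposition}

\subsection{Choosing among certificates}

Different levels call for different functions $\chi$. Algorithm~\ref{alg:main} runs one search for each function in a finite list. The resulting bounds $\sigma(R+3r)$ cannot be compared directly, because $R$ is unknown. The algorithm compares them through the score~\eqref{eq:score}, which uses the observed H\"older constants at all levels in $[\rho_0,1]$.

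\begin{algorithm}[t]
\small
\caption{Search and selection}\label{alg:main}
\KwIn{$x^0$, a budget $K$, a level $\rho_0\in(0,1]$, and functions $\chi_1,\dots,\chi_L$}
Set $n=\lfloor K^{1/5}\rfloor$, query $x^0$, and compute $\eta^\circ$ by~\eqref{eq:eta0}\;
\For{$\chi=\chi_1,\dots,\chi_L$}{
Perform the search below, interrupting it after $\lfloor(K-1)/(2L)\rfloor$ steps~\eqref{eq:run}\;
\For{$\sigma=2^{8n},2^{8n-1},\dots,2^{-8n}$}{
Call $\Trial(\sigma,r)$ for $r=2^{-n},2^{-n+1},\dots,2^{2n}$, stopping at the first call that outputs a certificate\;
}
Keep the last certificate found in this search, if there is one\;
}
For $\nu\in[\rho_0,1]$, let $\hat M_\nu$ be the least $H\ge2^{-n}$ such that $v(y^k,\eta)-v_\ell(y^k,z^k,\eta)\le H\norm{y^k-z^k}^{1+\nu}$ in every feasible step performed, where $\eta$ is the target of that step. Set $\hat\gamma_\nu=\hat M_\nu K^{-s_\nu}$\;
Among the kept certificates $(y,\sigma,r)$, choose one that minimizes
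\begin{equation}\label{eq:score}
Q(\sigma,r)=\sigma\max\Big\{r,\ \max_{\nu\in[\rho_0,1]}(\sigma/\hat\gamma_\nu)^{1/\nu}\Big\}.
\end{equation}

\KwOut{the chosen $y$, or $x^0$ if no certificate was kept}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\rho_0\in(0,1]$, and let $\chi_1,\dots,\chi_L:[1,\infty)\to[1,\infty)$ be nondecreasing, unbounded, and bounded above by a polynomial. Algorithm~\ref{alg:main} makes at most $K$ queries. For each $\chi$ in the list, it attains $\chi^{1+\rho}$ at every level $\rho$ such that
\begin{enumerate}
\item[(a)] $\rho=\rho_0$ and $\int_1^\infty\kappa^{1/\rho_0-1}\chi(\kappa)^{-1}\,d\kappa<\infty$, or
\item[(b)] $\rho\in(\rho_0,1]$ and $\chi(\kappa)^{1+\rho}\ge\kappa^{1+1/\rho_0}$ for all $\kappa\ge1$.
\end{enumerate}
The bound~\eqref{eq:attain} holds for $K\ge C\Lc^5$, where $C$ depends only on $\rho_0$, $\rho$, $\chi$ and $L$.
\end{theorem}

\begin{remark}
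The domain may be unbounded, and the inputs $\rho_0,\chi_1,\dots,\chi_L$ do not depend on the instance. Running the algorithm with budgets $1,2,4,\dots$ and reporting the last completed output gives an anytime method with the same guarantee, up to constants.
\end{remark}

\section{The Attainable Guarantees}\label{sec:char}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mathcal S\subset[0,1]$ be finite and nonempty, let $\rho_0=\min\mathcal S$, and let $\psi_\rho:[1,\infty)\to[1,\infty)$ be nondecreasing for each $\rho\in\mathcal S$. The following are equivalent.
\begin{enumerate}
\item Some randomized method attains $\psi_\rho$ at level $\rho$ for every $\rho\in\mathcal S$.
\item Some deterministic method does so.
\item $\rho_0>0$, and both conditions in~\eqref{eq:char} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2 implies 1. Assume 1. The method is then optimal at level $\rho_0$ for zero multipliers, so part~2 of Corollary~\ref{cor:two} rules out $\rho_0=0$. Part~1, together with $\psi_\rho\ge1$, gives the second condition in~\eqref{eq:char}. Theorem~\ref{thm:int} gives the first.

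Assume 3, and put $q=1+1/\rho_0$. Apply Theorem~\ref{thm:upper} to the list consisting of $\min\{\psi_{\rho_0}(\kappa)^{1/(1+\rho_0)},\kappa^q\}$ and the functions $\kappa^{q/(1+\rho)}$ for $\rho\in\mathcal S\setminus\{\rho_0\}$. The first function satisfies~(a), because its integral is at most the one in~\eqref{eq:char} plus $\int_1^\infty\kappa^{-2}d\kappa$. In particular it is unbounded. The other functions satisfy~(b), and $\kappa^q=O(\psi_\rho(\kappa))$.
\end{proof}

For example, when $\mathcal S=\{1\}$, the factor $\kappa^2(1+\log\kappa)^a$ with $a\ge0$ is attainable exactly when $a>2$. When $\mathcal S=\{1/2,1\}$, the best factor at level $1$ is $\Theta(\kappa^3)$, with no logarithm.

\begin{corollary}\label{cor:interval}
Let $\rho_0\in(0,1]$ and $a\ge0$. One method can attain $\kappa^a$ at every level in $[\rho_0,1]$ if and only if $a>1+1/\rho_0$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:int} at level $\rho_0$. For sufficiency, let $q=1+1/\rho_0$ and $b=(a-q)/2$, and use the list $\chi_l(\kappa)=\kappa^{lb}$ for $1\le l\le\lceil q/b\rceil$. For each $\rho\in[\rho_0,1]$, some $l$ satisfies $q/(1+\rho)<lb\le q/(1+\rho)+b$. This $\chi_l$ meets (a) or (b) of Theorem~\ref{thm:upper}, and $\chi_l^{1+\rho}\le\kappa^a$.
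\end{proof}

\begin{remark}
These results are consistent with those of~\cite{DLL}. APMM is given $f^*$, which distinguishes $P_0$ from the other problems. The level-set methods are measured against $D_\X$, which is of order $r_0$ in all our instances. Note also that the lower bounds concern the point reported for a given budget, as~\eqref{eq:apmm} does. They do not bound the first time at which some unidentified iterate has error $\varepsilon$. The dimension and the domain of the hard instances may depend on $K$.
\end{remark}

\section{Conclusions}

With the optimal value in hand, one method achieves the optimal distance-based rate at all smoothness levels. Without it, and without bounds on the problem parameters, the lowest level served determines the multiplier dependence at every higher level. We have determined the attainable factors up to constants for every finite set of levels. For an interval $[\rho_0,1]$, our upper bound loses an arbitrarily small power of $\kappa$, and we leave open whether one method attains exactly $\kappa^{1+1/\rho_0}$ throughout $(\rho_0,1]$ while also serving $\rho_0$. The algorithm is meant to establish attainability, and we have not tried to make its constants practical.

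\appendix

\section{Missing Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:hard}}

Steps 1 and 2 apply to the constraint function of each of $P_0,\dots,P_J$.

\paragraph{Step 1: inactive pieces.}
The maximizer $\theta$ in~\eqref{eq:g} is unique. By its optimality conditions, there is a number $\pi$ such that $h_{jk}(x)-e_j\theta_{jk}/2\le\pi$ for all pairs, with equality when $\theta_{jk}>0$. So if $\theta_{jk}>0$, then $h_{jk}(x)>\pi\ge h_{il}(x)-e_i/2$ for all $(i,l)$. Equivalently,
\begin{equation}\label{eq:dom}
h_{jk}(x)\le h_{il}(x)-e_i/2\ \text{ for some }(i,l)\quad\Longrightarrow\quad\theta_{jk}=0.
\end{equation}

\paragraph{Step 2: smoothness.}
Fix $\nu\in[0,1]$ and let $\mu=M_\nu/9$. By~\eqref{eq:par}, $a_j\le\mu\delta_j^\nu$ for all $j$. For a displacement $x'=(t',z')$, put $\xi_{jk}=w_jt'/\sqrt{N_j}-\inner{u_{jk}}{z'}$. Then $h_{jk}(x+x')=h_{jk}(x)+a_j\xi_{jk}$, and (H1) gives $\norm\xi\le\sqrt2|t'|+\norm{z'}\le\sqrt3\norm{x'}$.

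Let $\theta$ and $\theta'$ be the maximizers at $x$ and $x+x'$. The objective in~\eqref{eq:g} is a concave quadratic, so at $x$ its value at $\theta'$ is at most $g(x)-\sum_{j,k}e_j(\theta'_{jk}-\theta_{jk})^2/4$. Hence
\[
0\le g(x+x')-g(x)-\sum_{j,k}\theta_{jk}a_j\xi_{jk}
\le\sum_{j,k}\Big[a_j(\theta'_{jk}-\theta_{jk})\xi_{jk}-\frac{e_j}4(\theta'_{jk}-\theta_{jk})^2\Big].
\]
We may assume $\xi\ne0$. A term with $\delta_j\ge\norm\xi$ is at most $a_j\xi_{jk}^2/\delta_j\le\mu\norm\xi^{\nu-1}\xi_{jk}^2$, so these terms sum to at most $\mu\norm\xi^{1+\nu}$. In the other terms $a_j\le\mu\norm\xi^\nu$. Since $\norm{\theta'-\theta}_1\le2$, they sum to at most $2\mu\norm\xi^{1+\nu}$. The total is at most $3\mu\norm\xi^{1+\nu}\le M_\nu\norm{x'}^{1+\nu}$.

The case $\nu=1$ shows that $g$ is differentiable, with $\nabla g(x)=\sum_{j,k}\theta_{jk}\nabla h_{jk}$. Thus $g$ is H\"older smooth with constant $M_\nu$ at every level $\nu$. It is convex as a maximum of affine functions.

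\paragraph{Step 3: solutions and multipliers.}
Let $\bar u=\sum_{j,k}w_ju_{jk}/\sqrt{N_j}$, formed with the vectors of $P_0$. Then $\norm{\bar u}\le\sqrt2$ and $a_j\inner{u_{jk}}{\bar u}=\beta_j$.

In $P_0$, all pieces are negative at $(8r_0,8r_0\bar u)\in\X$. This point is feasible, minimizes $-Gt$ over all of $\X$, and has norm at most $14r_0$. So $P_0\in\Pc_\nu(M_\nu,14r_0,1)$, with optimal value $-8Gr_0$.

In $P_j$ with $j\ge1$, we have $h_{jN_j}(x)=\beta_j(t-2r_j)$. Let $t^*=2r_j+r_j/(4N_j)$. Putting all weight on this piece gives
\begin{equation}\label{eq:floor}
g(t,z)\ge\beta_j(t-t^*)\qquad\text{for all }(t,z).
\end{equation}
The point $x^*=(t^*,3r_j\bar u)$ lies in $\X$ and has norm at most $5r_j$. There $h_{jN_j}=e_j/4$, while by (H2) every other piece satisfies
\[
h_{ik}(x^*)\le\beta_i(t^*-3r_j)\le-\tfrac34\beta_ir_j\le-e_j/4 .
\]
By~\eqref{eq:dom}, all weight is on $(j,N_j)$, so $g(x^*)=0$. Inequality~\eqref{eq:floor} now shows that $x^*$ is optimal, with multiplier $G/\beta_j$. So $P_j\in\Pc_\rho(M_\rho,5r_j,1+G/\beta_j)$.

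\paragraph{Step 4: a common simulation.}
Split $z$ into blocks $z_{jk}\in\R^{d_0}$, and draw the $u_{jk}$ independently, each uniform on the unit sphere of its own block. We may assume that the method makes exactly $K$ queries. We run it against a simulated oracle that keeps counters $n_j$, initially zero. The piece $(j,k)$ is \emph{revealed} if $k\le n_j$, and chain $j$ is \emph{unfinished} if $n_j<N_j$. At a query $(t,z)$, call an unfinished chain $j$ \emph{exposed} if
\[
\beta_j(t-r_j)>\beta_i(t-3r_i)\qquad\text{for every unfinished chain }i.
\]
The oracle increases the counter of each exposed chain by one. It then answers with the objective and with the function obtained from the constraint of $P_0$ by restricting $\theta$ to the revealed pieces. Chain $0$ is never finished, since $N_0>K$. An unfinished chain maximizing $\beta_i(t-3r_i)$ is exposed, so the answer is well defined.

At most two chains are exposed at any query. This is trivial if $J=1$. Otherwise suppose that $i<j<l$ are exposed. If $t\le r_i$, then (H3) gives $\beta_i(t-r_i)\le\beta_j(t-r_i)\le\beta_j(t-3r_j)$, contradicting the exposure of $i$. So $t>r_i\ge8r_j$. But then $\beta_j(t-3r_j)>\beta_jt/2\ge\beta_lt$, contradicting the exposure of $l$.

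The final counters therefore sum to at most $2K$, and $\sum_{j\ge1}N_j\Pr[n_j=N_j]\le2K$. By (H1), there is an index $j_0\ge1$ such that chain $j_0$ is finished with probability at most $1/8$.

Let $\mathcal G$ be the event that at each query, and at the output, $|\inner{u_{jk}}{z}|\le\delta_j/4$ for all pieces not previously revealed. Given the random seed and the vectors revealed so far, the next point is determined, and the remaining vectors are still independent and uniform. By Chebyshev's inequality, a given piece violates the bound with probability at most $16\norm{z_{jk}}^2/(d_0\delta_j^2)$. So, for $d_0$ large enough,
\[
\Pr[\mathcal G^c]\le\frac{16(K+1)(12r_0)^2}{d_0\min_j\delta_j^2}\le\frac18 .
\]

On $\mathcal G$, consider a query or the output, with the counters as they stand before it. In each of $P_0,\dots,P_J$, every unrevealed piece satisfies $|h_{jk}-\beta_j(t-r_j)+ke_j|\le e_j/4$. This includes a piece whose vector was replaced by zero. Since $N_je_j=\beta_jr_j$, it follows that
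\begin{equation}\label{eq:range}
\beta_j(t-3r_j)+e_j/2\le h_{jk}\le\beta_j(t-r_j)\qquad\text{for }n_j<k\le N_j.
\end{equation}
If chain $j$ is unfinished but not exposed, then~\eqref{eq:range} and~\eqref{eq:dom} show that all its unrevealed pieces have zero weight. If it is exposed, then $h_{jk}\le h_{j,n_j+1}-e_j/2$ for $k\ge n_j+2$, so these pieces have zero weight. Thus, at each query, the true maximizer is supported on the pieces revealed after the update.

The simulated value and gradient are therefore those of $P_0$. They are also those of $P_{j_0}$ as long as $(j_0,N_{j_0})$ is unrevealed. By induction over the queries, on $\mathcal G$ the simulation coincides with the run on $P_0$. If in addition chain $j_0$ remains unfinished, it coincides with the run on $P_{j_0}$.

\paragraph{Step 5: the two alternatives.}
Let $(\hat t,\hat z)$ be the output of the simulation. Suppose first that $\Pr[\hat t\le4r_0]\ge1/2$. Then the error on $P_0$ is at least $4Gr_0$ with probability at least $3/8$, so its expectation is at least $Gr_0$.

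Otherwise, with probability at least $1/2-1/8-1/8=1/4$, we have $\hat t>4r_0$, the event $\mathcal G$ holds, and the simulation coincides with the run on $P_{j_0}$. Applying~\eqref{eq:range} to the piece $(0,N_0)$ gives
\[
g(\hat t,\hat z)\ge h_{0N_0}(\hat t,\hat z)-e_0/4\ge\beta_0(\hat t-3r_0)\ge\beta_0r_0 .
\]
So the expected error on $P_{j_0}$ is at least $\beta_0r_0/4$. In either case, some fixed choice of the vectors $u_{jk}$ achieves the bound in expectation over the seed. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Apply Proposition~\ref{prop:hard} with $J=1$, $w_0=w_1=1$, $N_0=N_1=N=16K$, and
\[
r_1=\frac R{14},\qquad r_0=Tr_1,\qquad\beta_1=\frac{Mr_1^\rho}{9N^{s_\rho}},\qquad\beta_0=T^\nu\beta_1,\qquad G=(\kappa-1)\beta_1 .
\]
Conditions (H1)--(H3) hold. Since $T^{\nu-\rho}\le1$, we have $M_\rho=M$. Since $s_\rho-s_\nu=\frac32(\rho-\nu)$, we have $M_\nu=M(r_1/N^{3/2})^{\rho-\nu}\le M'$, and also
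\[
E:=B^\nu_K(M',TR)=T^{1+\nu}B^\rho_K(M,R).
\]
Finally, $\beta_0r_0\ge E/(9\cdot14^2\cdot16^2)\ge4c_0E$ and $Gr_0=(\kappa-1)T^{-\nu}\beta_0r_0$. The classes grow with their parameters, so the two alternatives of the proposition give those of the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Let $C$ be the constant in the hypothesis, and put $\kappa_0=1+2C/c_0$. Fix $M$, $R$ and $\kappa\ge\kappa_0$. In Theorem~\ref{thm:two}, take $T=(c_0(\kappa-1)/(2C))^{1/\nu}$ if $\nu>0$, and $T=K^3$ if $\nu=0$. In both cases $T\ge1$ and $c_0(\kappa-1)T^{-\nu}\ge2C$.

Since $|\log M'|+|\log(TR)|=O(\log K)$, the guarantee at level $\nu$ applies to $\Pc_\nu(M',TR,1)$ for all large $K$. It excludes the first alternative. Hence $\Err^\rho_K(M,R,\kappa)\ge c_0T^{1+\nu}B^\rho_K(M,R)$. For $\nu>0$ this proves part~1, as $\kappa-1\ge\kappa/2$. For $\nu=0$ the right side is at least $c_0KMR^{1+\rho}$, which proves part~2. \qed

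\subsection{Proof of Theorem~\ref{thm:int}}

Write $s=s_\rho$, $\chi=\psi^{1/(1+\rho)}$ and $\omega(\kappa)=\kappa^{1/\rho}/\chi(\kappa)$. Suppose that the integral diverges and that a method attains $\psi$ with constant $C$. The integral over $[2^i,2^{i+1}]$ is at most $2^{1/\rho}\omega(2^i)$, so $\sum_i\omega(2^i)=\infty$. Replacing $\chi$ by $\max\{\chi,\kappa^{1/\rho}\}$ weakens the guarantee and replaces $\omega$ by $\min\{\omega,1\}$, which preserves the divergence of this sum. We may thus assume that $\chi$ is unbounded. Set
\[
A=10^4C\chi(1)^2,\qquad b=1/(10^3C).
\]

\paragraph{Separated scales.}
Group the integers $i\ge0$ by the label $\lfloor\log_2\chi(2^i)\rfloor$. Each group is a finite interval. If $i'$ is its largest element, then $\omega(2^i)\le2\cdot2^{-(i'-i)}\omega(2^{i'})$ within the group, so the group contributes at most $4\omega(2^{i'})$ to the sum. Keep only these largest elements. Among them, keep one residue class of labels modulo $4$ on which the sum still diverges, and discard finitely many initial terms. We obtain powers of two $\kappa_1<\kappa_2<\cdots$ such that, with $\omega_j=\omega(\kappa_j)$,
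\[
\kappa_1\ge4A,\qquad\chi(\kappa_{j+1})\ge8\chi(\kappa_j),\qquad\sum_j\omega_j=\infty .
\]
Let $c_1=(b^\rho/(2A))^{1/s}$. Fix $J$ so large that $\Omega=\sum_{j=1}^J\omega_j$ satisfies $c_1\Omega^{\rho/s}\ge9$.

\paragraph{The instance.}
Take $r_0=w_0=1$, $N_0=2K$, $\beta_0=(2K)^{-s}$ and $G=A\beta_0$. For $1\le j\le J$, take
\[
r_j=\frac b{\chi(\kappa_j)},\qquad\beta_j=\frac{2G}{\kappa_j},\qquad w_j^2=\frac{\omega_j}\Omega,\qquad
N_j=\Big\lfloor\big(w_j^{1+\rho}r_j^\rho/\beta_j\big)^{1/s}\Big\rfloor .
\]
Because $(1+\rho)/(2s)+\rho/s=1$, we have $N_j=\lfloor2Kc_1\omega_j\Omega^{\rho/s-1}\rfloor$. So $\sum_{j\ge1}N_j\ge18K-J$, and each $N_j$ tends to infinity with $K$. The ratios $\beta_j/\beta_i$ do not depend on $K$. Hence (H1)--(H3) hold for large $K$. Moreover $M_\rho=9$ and $1+G/\beta_j\le\kappa_j$.

The parameters of the $J+1$ classes below do not depend on $K$, so the guarantee applies to all of them for large $K$. Using $K^{-s}\le4\beta_0$, it gives
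\begin{align*}
\Err^\rho_K(9,14,1)&\le9\cdot14^2\cdot4\,C\chi(1)^2\beta_0<Gr_0,\\
\Err^\rho_K(9,5r_j,\kappa_j)&\le36\,C(5b)^{1+\rho}\beta_0\le180\,Cb\,\beta_0<\beta_0r_0/4\qquad(1\le j\le J).
\end{align*}
This contradicts Proposition~\ref{prop:hard}. \qed

\section{Missing Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:run}}

Part 1. The point $u$ is feasible for every subproblem. So the projection inequality gives $\norm{p^k-u}^2+\norm{p^k-p^{k-1}}^2\le\norm{p^{k-1}-u}^2$. Sum this over the steps, and note that $y^k$ is a convex combination of $p^0,\dots,p^k$.

Part 2. Let $d_l=\norm{p^l-p^{l-1}}$, so that $\norm{y^l-z^l}=\alpha_ld_l$. Convexity of $v_\ell(\cdot,z^l,\eta)$ gives
\[
v(y^l,\eta)-\varepsilon\le(1-\alpha_l)\big(v(y^{l-1},\eta)-\varepsilon\big)+H\alpha_l^{1+\nu}d_l^{1+\nu}.
\]
Multiply by $l(l+1)$ and sum over $l\le k$. We have $l(l+1)(1-\alpha_l)=(l-1)l$ and $l(l+1)\alpha_l^{1+\nu}\le4k^{1-\nu}$. H\"older's inequality gives $\sum_ld_l^{1+\nu}\le k^{(1-\nu)/2}S_k^{1+\nu}$. Therefore $k(k+1)(v(y^k,\eta)-\varepsilon)\le4Hk^{3(1-\nu)/2}S_k^{1+\nu}$, which implies the claim. \qed

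\subsection{Proof of Proposition~\ref{prop:trial}}

In a given phase, let $\Delta=\eta-f^*$, with $\eta$ taken at the start of the phase. We first show that
\begin{equation}\label{eq:block}
i\text{ is blocked}\quad\Longrightarrow\quad\Delta\le\tau\max\{R_i,\ \norm{x^*-\bar y}\}.
\end{equation}
Suppose the inequality fails. For $i\le l\le j$, let $u_l=\bar y+(\tau R_l/\Delta)(x^*-\bar y)$. The pair $(u_l,\eta-\tau R_l)$ is a convex combination of $(\bar y,\eta)$ and $(x^*,f^*)$. Hence $u_l\in\X$ and $v(u_l,\eta-\tau R_l)\le\varepsilon_j$.

At the start of run $j$, the quantity $\zeta+\norm{p-u_j}^2/R_j^2$ equals $\tau^2\norm{x^*-\bar y}^2/\Delta^2<1$. Suppose that $\zeta+\norm{p-u_l}^2/R_l^2<1$ at the start of run $l$. By Lemma~\ref{lem:run},
\[
\zeta+\big(S_k^2+\norm{p^k-u_l}^2\big)/R_l^2<1
\]
throughout that run, so $l$ is not blocked. If $l>i$, then $u_{l-1}=2u_l-\bar y\in\X$ and $R_{l-1}=2R_l$. Since projection is nonexpansive, the new point $p$ satisfies $\norm{p-u_{l-1}}/R_{l-1}\le\norm{p^k-u_l}/R_l$. The hypothesis therefore holds for run $l-1$. By induction $i$ is not blocked, which proves~\eqref{eq:block}.

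\paragraph{Part 1.}
In the last phase, $\tau=\sigma$, some index is blocked, and $\norm{x^*-\bar y}\le R+2r$. By~\eqref{eq:block},
\[
v(\bar y,f^*)\le v(\bar y,\eta)+[\Delta]_+\le\sigma r/4+\sigma(R+2r)\le\sigma(R+3r).
\]

\paragraph{Part 2.}
Condition~\eqref{eq:size} implies $n\ge4$ and $3\le i^*\le n$. Let $R_*=R_{i^*}\ge R$. By~\eqref{eq:Lam}, $\Lambda_l\ge\kappa$ for $l\ge i^*-3$. We prove by induction that no phase fails and that each phase starts with
\begin{equation}\label{eq:inv}
0\le\Delta\le2\tau R_* .
\end{equation}

For the first phase we bound $\eta^\circ$. The point $x^*$ is feasible in~\eqref{eq:eta0}, so $\eta^\circ\le f^*+R^2$. Let $x$ be any feasible point of~\eqref{eq:eta0}. Put $\theta=R/(R+\norm{x-x^0})$ and $u=x^*+\theta(x-x^*)$. Then $u$ is feasible in~\eqref{eq:eta0} and $\norm{u-x^0}\le2R$, so $v(u,\ell_f(u,x^0))\le M(2R)^{1+\rho}$. With $b=\kappa M(2R)^{1+\rho}$, inequality~\eqref{eq:mult} gives
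\[
f^*-b\le\ell_f(u,x^0)\le(1-\theta)f^*+\theta\,\ell_f(x,x^0).
\]
So $\ell_f(x,x^0)\ge f^*-b(1+\norm{x-x^0}/R)$, and hence $\eta^\circ\ge f^*-b-b^2/(4R^2)$. By~\eqref{eq:size}, $b\le2^{4n+2}$ and $b/R\le2^{3n+2}$, which gives $|\eta^\circ-f^*|\le2^{7n}$. The first phase thus has $0\le\Delta\le2^{7n+1}$. Since $\tau\ge2^{8n}$ and $R_*\ge2^{-n}$, this proves~\eqref{eq:inv}.

Now let a phase start with~\eqref{eq:inv}. Since $v(x^*,\eta)\le0$, Lemma~\ref{lem:run} gives $S_k\le R$ in line~\ref{ln:anchor} and $\norm{\bar y-x^*}\le R$. So lines~\ref{ln:anchor} and~\ref{ln:far} do not fail, and $j\ge i^*$. If an index $l\ge i^*-3$ is passed, then~\eqref{eq:mult} gives $\tau R_l-\Delta\le2\kappa\varepsilon_l\le\tau R_l/2$, that is,
\begin{equation}\label{eq:pass}
\Delta\ge\tau R_l/2 .
\end{equation}
For $l=i^*-3$ this would contradict~\eqref{eq:inv}. So the inner loop ends at a blocked index $i\ge i^*-3$, and the phase does not fail.

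Let $\Delta'\le\Delta$ be the gap after the phase. If $\eta$ is lowered, then $i+1$ was passed, and~\eqref{eq:pass} gives $\Delta\ge\tau R_i/4$. So $\Delta'\ge0$. If $\Delta\le\tau R_*$, then $\Delta'\le2(\frac34\tau)R_*$. If $\Delta>\tau R_*$, then~\eqref{eq:block} forces $\Delta\le\tau R_i$, and hence $i<i^*\le j$. In that case $\eta$ is lowered by $\tau R_i/4\ge\Delta/4$, so again $\Delta'\le2(\frac34\tau)R_*$. This is~\eqref{eq:inv} for the next phase. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The algorithm makes one initial query and at most two queries per step, so at most $K$ in total. Fix $\chi$ and $\rho$ satisfying (a) or (b). All constants below depend only on $\rho_0$, $\rho$, $\chi$ and $L$. The main idea is to bound the cost of the large radii at one level and the cost of the small radii at another.

\paragraph{Step 1: splitting the radii.}
We claim that there is a constant $W\ge1$ with the following property. For every $T\ge1$, the nonnegative integers can be partitioned into sets $I_1$ and $I_2$ with
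\begin{equation}\label{eq:split}
\sum_{i\in I_1}2^{-i}\Lambda_i^{1/\rho_0}\le WT,\qquad\sum_{i\in I_2}2^{-i}\Lambda_i^{1/\rho}\le WT^{-1/\rho}.
\end{equation}
In case (a), take $I_2=\emptyset$. We have $\Lambda_i^{1/\rho_0}=1+\rho_0^{-1}\int_1^\infty\kappa^{1/\rho_0-1}\mathbf 1[\chi(\kappa)\le2^i]\,d\kappa$, and so
\[
\sum_{i\ge0}2^{-i}\Lambda_i^{1/\rho_0}\le2+\frac2{\rho_0}\int_1^\infty\frac{\kappa^{1/\rho_0-1}}{\chi(\kappa)}\,d\kappa<\infty .
\]
In case (b), we have $\Lambda_i\le2^{i(1+\rho)\rho_0/(1+\rho_0)}$. With $t_i=2^{i(\rho-\rho_0)/(1+\rho_0)}$, this gives
\[
2^{-i}\Lambda_i^{1/\rho_0}\le t_i,\qquad2^{-i}\Lambda_i^{1/\rho}\le t_i^{-1/\rho}.
\]
Take $I_1=\{i:t_i\le T\}$. Since $t_i$ increases geometrically, \eqref{eq:split} follows.

\paragraph{Step 2: the cost of a phase.}
Consider a phase of $\Trial(\sigma,r)$ for this $\chi$, possibly interrupted. Part~2 of Lemma~\ref{lem:run} applies with $H=\hat M_\nu$ for every $\nu\in[\rho_0,1]$.

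Suppose that run $i$ in line~\ref{ln:sweep} makes $k_i\ge1$ steps, and let $\zeta_i=S_{k_i-1}^2/R_i^2$, with $S_0=0$. The blocking rule ensures $\sum_i\zeta_i\le1$. If $k_i\ge2$, then the run did not stop after step $k_i-1$. Since $\varepsilon_j\le\varepsilon_i$, this gives
\[
\varepsilon_i<4\hat M_\nu(R_i^2\zeta_i)^{(1+\nu)/2}(k_i-1)^{-s_\nu}.
\]
Substituting the definition of $\varepsilon_i$, we obtain in all cases
\begin{equation}\label{eq:ki}
k_i\le1+\Big(\frac{16\hat M_\nu r^\nu}{\tau}\Big)^{1/s_\nu}\big(2^{-i}\Lambda_i^{1/\nu}\big)^{\nu/s_\nu}\,\zeta_i^{(1+\nu)/(2s_\nu)} .
\end{equation}
The run in line~\ref{ln:anchor} obeys the same bound with $\zeta_i$ replaced by $1$. Here $i$ is the index computed at its next-to-last step, and the bound is trivial if the run has one step.

The exponents $\nu/s_\nu$ and $(1+\nu)/(2s_\nu)$ sum to one. We apply~\eqref{eq:ki} at level $\nu$ on $I_1$, where $\Lambda_i^{1/\nu}\le\Lambda_i^{1/\rho_0}$, and at level $\rho$ on $I_2$. By H\"older's inequality and~\eqref{eq:split}, for all $\nu\in[\rho_0,1]$ and $T\ge1$, the number of steps in the phase is at most
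\begin{equation}\label{eq:phase}
n+2+2\Big(\frac{16\hat M_\nu(WTr)^\nu}{\tau}\Big)^{1/s_\nu}+2\Big(\frac{16\hat M_\rho(Wr)^\rho}{T\tau}\Big)^{1/s_\rho}.
\end{equation}

\paragraph{Step 3: the certificate kept for $\chi$.}
Fix a problem in $\Pc_\rho(M,R,\kappa)$, and let $K\ge C\Lc^5$ with $C$ large. Since $\chi$ is polynomially bounded, \eqref{eq:size} holds. In particular $\hat M_\rho\le M$. Let $r^*$ be the least integer power of two that is at least $2^{i^*}R$. Then
\[
2^{-n}\le r^*\le2^{2n},\qquad R\le r^*\le32\chi(\kappa)R .
\]
By Proposition~\ref{prop:trial}, the search for $\chi$ calls only trials with $r\le r^*$, and each completed value of $\sigma$ yields a certificate. Put $E=B^\rho_K(M,r^*)$, so that $\hat\gamma_\rho(r^*)^{1+\rho}\le E$. We claim that a certificate $(y,\sigma,r)$ is kept and that, for a constant $C_1\ge1$,
\begin{equation}\label{eq:key}
\sigma\le C_1\max\Big\{\hat\gamma_\nu(Tr^*)^\nu,\ \frac{E}{Tr^*}\Big\}\qquad\text{for all }\nu\in[\rho_0,1],\ T\ge1 .
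\end{equation}

If the search is not interrupted, then $\sigma=2^{-8n}$. Since $n\ge4$, we have $K<(n+1)^5\le2^{3n}$. So $\hat\gamma_\nu(Tr^*)^\nu\ge2^{-n}K^{-2}2^{-n}\ge\sigma$, and~\eqref{eq:key} holds.

Suppose instead that the search is interrupted while processing the value $\sigma'$. It contains $O(n^3)$ phases. Sum~\eqref{eq:phase} over the phases of each trial, over the dyadic $r\le r^*$, and over the dyadic $\sigma\ge\sigma'$. For the last two terms of~\eqref{eq:phase}, all three sums are geometric, uniformly in $\nu$, because $1/s_\nu\ge1/2$ and $\nu/s_\nu\ge\rho_0/2$. For a constant $C_2$, we obtain
\[
\Big\lfloor\frac{K-1}{2L}\Big\rfloor\le C_2n^4+C_2K\bigg[\Big(\frac{\hat\gamma_\nu(Tr^*)^\nu}{\sigma'}\Big)^{1/s_\nu}+\Big(\frac{E}{Tr^*\sigma'}\Big)^{1/s_\rho}\bigg].
\]
Since $n^4\le K^{4/5}$ and $K$ is large, the bracket is bounded below by a positive constant. As $s_\nu,s_\rho\le2$, so is one of the two fractions in it. Hence~\eqref{eq:key} holds for $\sigma=2\sigma'$, with a suitable $C_1$. Taking $\nu=\rho$ and $T=1$ gives $\sigma'\le C_1E/r^*\le C_12^{3n}<2^{8n}$ for large $K$. So $\sigma'$ is not the first value, and the certificate found for $2\sigma'$ is the one kept. This proves the claim.

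\paragraph{Step 4: its score.}
Taking $\nu=\rho$ and $T=1$ in~\eqref{eq:key} gives $\sigma r\le\sigma r^*\le C_1E$. Now take any $\nu\in[\rho_0,1]$, and $T=2C_1E/(\sigma r^*)\ge2$. The second entry of the maximum equals $\sigma/(2C_1)$, so~\eqref{eq:key} forces $\sigma\le C_1\hat\gamma_\nu(Tr^*)^\nu$. Therefore
\[
\sigma(\sigma/\hat\gamma_\nu)^{1/\nu}\le C_1^{1/\nu}\sigma Tr^*\le2C_1^{1+1/\rho_0}E .
\]
It follows that $Q(\sigma,r)\le2C_1^{1+1/\rho_0}E$.

\paragraph{Step 5: the selected certificate.}
Let $(\hat y,\hat\sigma,\hat r)$ be the selected certificate, and let $\hat Q\le Q(\sigma,r)$ be its score. It may come from a different function in the list, but part~1 of Proposition~\ref{prop:trial} still applies. If $\hat\sigma\le\hat\gamma_\rho R^\rho$, then $\hat\sigma R\le B^\rho_K(M,R)\le E$. Otherwise $R<(\hat\sigma/\hat\gamma_\rho)^{1/\rho}$, and so $\hat\sigma R\le\hat Q$. In both cases,
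\[
v(\hat y,f^*)\le\hat\sigma(R+3\hat r)\le E+4\hat Q\le\big(1+8C_1^{1+1/\rho_0}\big)E .
\]
Since $E\le32^2\chi(\kappa)^{1+\rho}B^\rho_K(M,R)$, the theorem follows. \qed

\end{document}
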